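# Indefinite weights in the monotone weighted linear complementarity problem over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jordan product of two interior points of a symmetric cone can lie outside the cone, so the weighted linear complementarity problem makes sense for indefinite weights. We study the monotone problem for such weights. Among products of interior points, the weights in the cone are exactly those for which there is never more than one strictly feasible solution. For real symmetric matrices and the weight $\operatorname{diag}(\Lambda,-\lambda,1,\dots,1)$, with $\lambda>0$ and $\Lambda$ sufficiently large, we find a sharp threshold in terms of a bound $\kappa<1$ on the norm of the Cayley transform of the constraints. If $\kappa^2\lambda\le1$, the solution set has dimension at most one. If $\kappa^2\lambda>1$, every real projective algebraic set is homeomorphic to the solution set of an instance of suitable order. In the latter case, for fixed rational parameters, deciding solvability is complete for the existential theory of the reals, and it is NP-hard to distinguish solvable instances of order $r$ from those in which every feasible pair has residual above $r^{-3}$.

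**Keywords:** weighted linear complementarity problem, Euclidean Jordan algebra, indefinite weight, central path, existential theory of the reals

**AMS Subject classification:** 90C33, 90C51, 90C60

## 1. Introduction

Potra [16] introduced the weighted linear complementarity problem (WLCP), in which two elements $x,s$ of a cone must satisfy a linear system and have a prescribed product $x\circ s=w$. He gave interior-point methods (IPMs) for the monotone problem in $\mathbb R^n$, and Asadi et al. [2] gave a method with full Newton steps. Chi, Gowda and Tao [4] proved existence theorems in Euclidean Jordan algebras (EJAs). Kheirfam and Aniversario [9] proposed a full Nesterov–Todd step IPM in that setting. In all these works the weight belongs to the cone.

The basic theory for such weights is due to Monteiro and Pang [13] for matrices and to Yoshise [22] for symmetric cones. A strictly feasible monotone problem is solvable for every weight in the cone, and uniquely so for every weight in its interior. Preiß and Stoer [17] and Mohammad-Nezhad et al. [12] analyzed the resulting weighted paths for positive definite weights.

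In $\mathbb R^n$ the condition $w\ge0$ is forced by $x,s\ge0$. In other algebras it is an additional assumption. For example,
$$\begin{pmatrix}1&0\\0&9\end{pmatrix}\circ\begin{pmatrix}5&4\\4&5\end{pmatrix}=\begin{pmatrix}5&20\\20&45\end{pmatrix}$$
is an indefinite product of positive definite matrices. Such products matter even if the target weight is in the cone. The path of [9] starts at the weight $c=x^0\circ s^0$ of a given strictly feasible pair, and the parameters of that method tacitly require $\lambda_{\min}(c)>0$.

The closest earlier results concern search directions. Shida et al. [19] showed that the Newton direction for the Jordan product, the Alizadeh–Haeberly–Overton (AHO) direction, exists at interior pairs whose product is positive semidefinite. Todd et al. [20] showed that it can fail to be well defined elsewhere. Muramatsu and Vanderbei [14] found an AHO affine-scaling trajectory that converges to a non-optimal point. We know of no study of the solution set or the complexity of the WLCP with an indefinite weight.

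We therefore ask how much of the monotone theory survives when the weight leaves the cone. In every EJA, uniqueness fails for some monotone problem at each product of interior points that lies outside the cone. The dimension of the set of strictly feasible solutions can nevertheless be bounded through the spectrum of the weight.

Our main result concerns real symmetric matrices and the weight $\operatorname{diag}(\Lambda,-\lambda,1,\dots,1)$ with $\Lambda$ large. Let $\kappa<1$ bound the norm of the Cayley transform of the constraints. The dimension bound equals one when $0<\kappa^2\lambda\le1$. As soon as $\kappa^2\lambda>1$, the problem can express any system of quadratic equations on a sphere. This happens already for constraints $s=Mx+\bar q$ with $M$ self-adjoint and positive definite. For suitable parameters, $M$ is arbitrarily close to the identity and $\lambda/\Lambda$ is arbitrarily small.

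Universality theorems of this type go back to Mnëv [11], and Datta [5] proved one for Nash equilibria. Our hardness result parallels the theorem of Pardalos and Vavasis [15] on quadratic programming with one negative eigenvalue. That problem, over a polytope, can be approximated in time polynomial in the input size and $1/\varepsilon$ [21]. Ours cannot, unless P = NP.

Sect. 2 treats uniqueness and the central path. Sect. 3 contains the dimension bound and the universality theorem. Sect. 4 derives the complexity results, and Sect. 5 lists what remains open.

## 2. WLCP with an indefinite weight and its central path

We use the spectral and Peirce decompositions of an EJA as presented in [6]. Let $(\mathcal J,\circ)$ be an EJA of rank $r$ with identity $e$ and symmetric cone $\mathcal K$. Put $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and $\|x\|_F^2=\langle x,x\rangle$. The induced norm of a linear map is written $\|\cdot\|$. Let $L(x)h=x\circ h$ and
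$$P(x,s)=L(x)L(s)+L(s)L(x)-L(x\circ s),\qquad P(x)=P(x,x).$$
Since $L(x)$ is self-adjoint,
$$2\langle x\circ h,s\circ h\rangle=\langle h,L(x\circ s)h\rangle+\langle h,P(x,s)h\rangle.\tag{2.1}$$
The following facts are standard.

**Lemma 1.** *The operator $P(x,s)$ is positive semidefinite for $x,s\in\mathcal K$ and positive definite for $x,s\in\operatorname{int}(\mathcal K)$. If $x\in\operatorname{int}(\mathcal K)$, then $L(x)^{-1}\mathcal K\subseteq\mathcal K$.*

*Proof.* For $x\in\operatorname{int}(\mathcal K)$, polarizing $P(P(a)b)=P(a)P(b)P(a)$ gives
$$P(x,s)=P(x^{1/2})\,L\big(P(x^{-1/2})s\big)\,P(x^{1/2}).$$
This and continuity prove the first statement. The second follows from $L(x)^{-1}=\int_0^\infty P(\exp(-\tau x/2))\,d\tau$. □

Let $A,B$ be linear transformations of $\mathcal J$, and let $q,w\in\mathcal J$. We do not require $w\in\mathcal K$. The WLCP is
$$Ax+Bs=q,\qquad x\circ s=w,\qquad x,s\in\mathcal K.\tag{2.2}$$
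Let $\mathcal F$ be the set of pairs in $\mathcal K\times\mathcal K$ that satisfy the linear equation. Let $\mathcal F^0$ be the set of such pairs in $\operatorname{int}(\mathcal K)\times\operatorname{int}(\mathcal K)$, called strictly feasible, and let $\mathcal F^*$ be the solution set. The problem is *monotone* if $Ax+Bs=0$ implies $\langle x,s\rangle\ge0$.

We use Minty's change of variables [10]:
$$y=\frac{x+s}2,\qquad z=\frac{x-s}2.$$

**Lemma 2.** *A monotone WLCP can be written as*
$$z=Cy+d,\qquad y^2-z^2=w,\qquad y\pm z\in\mathcal K,\tag{2.3}$$
*with $\|C\|\le1$. Conversely, every such system is a monotone WLCP.*

*Proof.* We have $x\circ s=y^2-z^2$. Monotonicity therefore says that $\|z\|_F\le\|y\|_F$ on the kernel of $(x,s)\mapsto Ax+Bs$. This kernel has dimension at least $\dim\mathcal J$, so it is the graph of a linear map $C$ with $\|C\|\le1$. Consequently $(x,s)\mapsto Ax+Bs$ is onto, which gives $d$. For the converse, take $A=I-C$, $B=-(I+C)$ and $q=2d$. □

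We call $C$ the *Cayley transform* of the constraints. If $\|C\|<1$, the constraints take the standard form
$$s=Mx+\bar q,\qquad M=(I+C)^{-1}(I-C).\tag{2.4}$$
If $C$ is also self-adjoint, then $M$ is self-adjoint and positive definite. For $M=I$ there is at most one solution for any weight, because $z=d$ and $y=(d^2+w)^{1/2}$.

Part (i) of the next theorem uses the positivity of (2.1), as in [13, 19, 22]. Part (ii) shows that it extends to no other weight.

**Theorem 1.** *Let $w=\bar x\circ\bar s$ with $\bar x,\bar s\in\operatorname{int}(\mathcal K)$.*

*(i) If $w\in\mathcal K$, every monotone WLCP with weight $w$ has at most one strictly feasible solution.*

*(ii) If $w\notin\mathcal K$, some WLCP with weight $w$ and constraints $s=Mx+\bar q$, where $M$ is self-adjoint and positive definite, has at least two strictly feasible solutions.*

*Proof.* Put $\psi(x)=L(x)^{-1}w$ for $x\in\operatorname{int}(\mathcal K)$. Differentiating $x\circ\psi(x)=w$ in the direction $k=x\circ h$ gives
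$$\langle k,D\psi(x)k\rangle=-\langle x\circ h,\psi(x)\circ h\rangle.\tag{2.5}$$

(i) By Lemma 1 and (2.1), the right side of (2.5) is nonpositive. It is negative if $h\ne0$ and $\psi(x)\in\operatorname{int}(\mathcal K)$. For two distinct strictly feasible solutions $(x,s)$ and $(x',s')$, integration along the segment from $x$ to $x'$ gives $\langle x-x',s-s'\rangle<0$. This contradicts monotonicity.

(ii) Put $x_\tau=\bar x+\tau e$. We have $\psi(x_0)=\bar s$, while $\tau\psi(x_\tau)\to w\notin\mathcal K$ as $\tau\to\infty$. Hence there is a first $\tau^*>0$ at which $\psi(x_\tau)$ reaches the boundary of $\mathcal K$. Write $x=x_{\tau^*}$ and $s=\psi(x)$. Let $f\neq0$ be the spectral idempotent of $s$ for the eigenvalue zero. Then $L(f)$ commutes with $L(s)$, and $\ker L(s)$ is the Peirce space $\mathcal J(f,1)$.

Put $b=s\circ(x\circ f)=w\circ f$. We claim that $b\ne0$. Otherwise $x\circ f\in\mathcal J(f,1)$, so $x$ has no component in $\mathcal J(f,\frac12)$. The same holds for $\bar x=x-\tau^*e$, so $L(\bar x)$ commutes with $L(f)$. It follows that $\bar s\circ f=L(\bar x)^{-1}(w\circ f)=0$, which contradicts $\bar s\in\operatorname{int}(\mathcal K)$.

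For $h=f-\epsilon b$ and small $\epsilon>0$ we now have
$$\langle x\circ h,s\circ h\rangle=-\epsilon\|b\|_F^2+O(\epsilon^2)<0.$$
By continuity, (2.5) is positive at $x'=x_\tau$, with $k=x'\circ h$, for some $\tau\in(0,\tau^*)$. A short step from $x'$ along $k$ gives a point $x''$ such that $x',x'',\psi(x'),\psi(x'')$ are all interior and
$$\langle\Delta x,\Delta s\rangle>0,\qquad\text{where }\Delta x=x''-x',\quad\Delta s=\psi(x'')-\psi(x').$$
The operator
$$Mh=h-\frac{\langle\Delta x,h\rangle}{\|\Delta x\|_F^2}\Delta x+\frac{\langle\Delta s,h\rangle}{\langle\Delta x,\Delta s\rangle}\Delta s$$
is self-adjoint and positive definite, and $M\Delta x=\Delta s$. Take $\bar q=\psi(x')-Mx'$. □

Existence also fails for each $w\notin\mathcal K$: the monotone constraint $x=e$ forces $s=w$.

Given $(x^0,s^0)\in\mathcal F^0$, the central path of [9] consists of the strictly feasible solutions for the weights
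$$w(t)=(1-t)w+tc,\qquad c=x^0\circ s^0,\qquad 0<t\le1,\tag{2.6}$$
where we have normalized the initial parameter to one. For a monotone problem with $w\in\mathcal K$ and $c\in\operatorname{int}(\mathcal K)$, the path exists [13, 22]. Every starting pair with $c\notin\mathcal K$ can fail.

**Theorem 2.** *Let $x^0,s^0\in\operatorname{int}(\mathcal K)$ and $c=x^0\circ s^0\notin\mathcal K$. There are monotone constraints with $(x^0,s^0)\in\mathcal F^0$ and a nonempty open interval $T\subset(0,1)$ with the following property. For all sufficiently small $w$, including $w=0$, and all $t\in T$, the WLCP with weight $w(t)$ has no solution.*

*Proof.* Choose $0<\eta<\lambda_{\min}(x^0)$. Let $b=x^0-\eta e$ have the spectral decomposition $\sum_ib_if_i$, so that all $b_i>0$. Let $B$ be the orthogonal projection onto $\mathbb Rb$, and put $A=I-B$ and $q=Ax^0+Bs^0$. These constraints are monotone, and they say that
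$$x=\eta e+\theta b\ \text{ for some }\theta\in\mathbb R,\qquad\langle s,b\rangle=\langle s^0,b\rangle.$$

Consider a weight $\hat w$ with $\hat w_i:=\langle\hat w,f_i\rangle>0$ for all $i$. A solution satisfies $(\eta+\theta b_i)\langle s,f_i\rangle=\hat w_i$. Hence all $\eta+\theta b_i$ are positive, $s=L(x)^{-1}\hat w$, and
$$\sum_i\frac{b_i\hat w_i}{\eta+\theta b_i}=\langle s^0,b\rangle.$$
On the admissible range of $\theta$, the left side decreases strictly from $+\infty$ to $0$. Thus there is exactly one candidate $(x,s)$, and it depends continuously on $\hat w$.

Since $\langle c,f_i\rangle=(\eta+b_i)\langle s^0,f_i\rangle>0$, the number $t^*=\eta\langle s^0,b\rangle/\langle c,b\rangle$ lies in $(0,1)$. For $\hat w=t^*c$ the candidate has $\theta=0$ and $s=t^*c/\eta\notin\mathcal K$. As $\mathcal K$ is closed, no weight near $t^*c$ admits a solution. □

## 3. Analysis of the solution set

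Write $w=w_+-w_-$ for the spectral decomposition into positive and negative parts. For $0\le\kappa\le1$, let $\nu(w,\kappa)$ be the number of negative eigenvalues of the operator $L(w_+-\kappa^2w_-)$, counted with multiplicity. Dimension always means the dimension of a semialgebraic set [3].

**Theorem 3.** *Suppose that $\|C\|\le\kappa\le1$ in (2.3). Then $\dim(\mathcal F^*\cap\mathcal F^0)\le\nu(w,\kappa)$. If $\kappa<1$ and $w$ is invertible, then $\dim\mathcal F^*\le\nu(w,\kappa)$.*

*Proof.* If the set in question is nonempty, it contains a smooth submanifold of the same dimension. Let $(y,z)$ be a point of this submanifold and $\mathcal T$ its tangent space there.

We have $y\in\operatorname{int}(\mathcal K)$. This is clear in the first case. In the second, if $\langle y,f\rangle=0$ for a nonzero idempotent $f$, then $x$ and $s$ lie in the subalgebra $\mathcal J(f,0)$. So does $w$, contrary to invertibility.

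A nonzero $(\dot y,\dot z)\in\mathcal T$ satisfies $\dot z=C\dot y$ and $y\circ\dot y=z\circ\dot z$. With $h=L(y)^{-1}\dot y\neq0$ we obtain
$$\|\dot y\|_F^2=\langle h,y\circ\dot y\rangle=\langle z\circ h,\dot z\rangle\le\kappa\|z\circ h\|_F\|\dot y\|_F.$$
Thus $\|y\circ h\|_F^2\le\kappa^2\|z\circ h\|_F^2$. Put $\tilde w=y^2-\kappa^2z^2$. From (2.1) and $P(y)-P(z)=P(x,s)$ we get
$$\langle h,L(\tilde w)h\rangle\le-\big\langle h,\big((1-\kappa^2)P(y)+\kappa^2P(x,s)\big)h\big\rangle<0,$$
where the strict inequality holds in both cases by Lemma 1. Hence $L(\tilde w)$ has at least $\dim\mathcal T$ negative eigenvalues.

Next,
$$\tilde w-w=(1-\kappa^2)z^2\in\mathcal K,\qquad\tilde w-\kappa^2w=(1-\kappa^2)y^2\in\mathcal K.$$
In a simple EJA, adding an element of the cone does not decrease any ordered eigenvalue, by the min-max theorem [8]. In each simple summand we therefore have
$$\lambda_i(\tilde w)\ge\max\{\lambda_i(w),\kappa^2\lambda_i(w)\}=\lambda_i(w_+-\kappa^2w_-).$$
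On that summand, the eigenvalues of an operator $L(a)$ are $(\lambda_i(a)+\lambda_j(a))/2$, $i\le j$, with multiplicities independent of $a$. So $L(\tilde w)$ has at most $\nu(w,\kappa)$ negative eigenvalues. □

From now on $\mathcal J=\mathbb S^r$, the real symmetric matrices with $x\circ s=(xs+sx)/2$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm of a matrix. The weight is
$$W_r=\operatorname{diag}(\Lambda,-\lambda,I_m),\qquad r=m+2,\quad\lambda>0,\quad\Lambda\ge1.\tag{3.1}$$

**Corollary 1.** *If $\|C\|\le\kappa<1$ and $\kappa^2\lambda\le1$, then the solution set for the weight $W_r$ has dimension at most one.*

*Proof.* The matrix $W_r$ is invertible. The sum of any two different diagonal entries of $\operatorname{diag}(\Lambda,-\kappa^2\lambda,I_m)$ is nonnegative, so $\nu(W_r,\kappa)\le1$. □

For the rest of the paper we assume
$$0<\kappa<1,\qquad\kappa^2\lambda>1.\tag{3.2}$$

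The construction uses the equation $y^2=z^2+W_r$ to force a block of $y-I$ to have rank one. Linear equations on that block are then quadratic equations on a vector. The negative eigenvalue plays two roles. It lets an off-diagonal part of $y$ be almost $\sqrt\lambda$ times the corresponding part of $z$, so that a contraction $C$ can recover one from the other. It also excludes the trivial solution in which these parts vanish.

**Lemma 3.** *There are positive numbers $\gamma,\rho,p,\beta,a,a_0,\alpha,\mu$ and a number $\delta<0$, depending only on $\kappa$ and $\lambda$, such that*
$$\beta=1+\delta\rho,\quad p^2+\gamma^2\rho=a^2-\lambda,\quad\gamma(p+\beta)=a,\quad\gamma^2+2\delta+\delta^2\rho=1,\quad p\beta>\gamma^2\rho,\tag{3.3}$$
*and*
$$\alpha^2<\rho,\qquad a_0^2<\lambda,\qquad a=a_0+\mu\gamma\alpha,\qquad\kappa_0:=\sqrt{\gamma^{-2}+\mu^2}<\kappa.\tag{3.4}$$
*If $\lambda$ is rational, these nine numbers can be chosen rational.*

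*Proof.* For $1<\gamma<\sqrt\lambda$ put $k=\gamma^2-1$ and $N=\sqrt{k\lambda+\gamma^2}$. Since $N^2-\gamma^4=k(\lambda-\gamma^2)>0$, the number $\beta=\frac12(1+\gamma^2/N)$ lies in $(\gamma^2/N,1)$. Define
$$\rho=\frac{1-\beta^2}k,\qquad\delta=-\frac k{1+\beta},\qquad p=\frac{N-\gamma^2\beta}k,\qquad a=\frac{\gamma(N-\beta)}k.$$
The first, third and fourth relations of (3.3) follow by substitution. The other two follow from
$$k^2(a^2-p^2-\gamma^2\rho)=k(N^2-\gamma^2)=k^2\lambda,\qquad k(p\beta-\gamma^2\rho)=N\beta-\gamma^2>0.$$

Let $\gamma\uparrow\sqrt\lambda$. Then $k\to\lambda-1>0$, $N\to\lambda$, $\beta\to1$ and $\rho\to0$. Also $p=(2N+\gamma^2)\rho/(1+\beta)$, so $0<a^2-\lambda=O(\rho)$. Choose rational numbers $\alpha\in(\sqrt\rho/2,\sqrt\rho)$ and $a_0\in(\sqrt\lambda-\rho,\sqrt\lambda)$, and put $\mu=(a-a_0)/(\gamma\alpha)$. Then $\mu=O(\sqrt\rho)$, and so $\kappa_0\to\lambda^{-1/2}<\kappa$. Any $\gamma$ close enough to $\sqrt\lambda$ therefore works.

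If $\lambda$ is rational, the nonsingular conic $N^2=(\lambda+1)\gamma^2-\lambda$ has the rational point $(1,1)$. Its rational points are then dense in its real points, so $\gamma$ and $N$ can both be taken rational. □

Fix these constants. For $u\in\mathbb R^m$ with $|u|^2=\rho$, define
$$Y_u=\begin{pmatrix}p&\gamma u^T\\\gamma u&I_m+\delta uu^T\end{pmatrix},\quad\zeta_u=\begin{pmatrix}a\\u\end{pmatrix},\quad y_u=\begin{pmatrix}\sqrt{\Lambda+a^2+\rho}&0\\0&Y_u\end{pmatrix},\quad z_u=\begin{pmatrix}0&\zeta_u^T\\\zeta_u&0\end{pmatrix}.$$

**Lemma 4.** *There is $\Lambda_0\ge2$, depending only on $\kappa$ and $\lambda$, such that for $\Lambda\ge\Lambda_0$ and $|u|^2=\rho$ we have $y_u^2-z_u^2=W_r$ and $y_u\pm z_u\succ0$.*

*Proof.* By (3.3), $Y_u^2=\zeta_u\zeta_u^T+\operatorname{diag}(-\lambda,I_m)$, which gives the equation. In the orthonormal basis $(1,0)$, $(0,u/\sqrt\rho)$ of a plane containing $\zeta_u$, the matrix $Y_u$ acts as
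$$\begin{pmatrix}p&\gamma\sqrt\rho\\\gamma\sqrt\rho&\beta\end{pmatrix}\succ0.$$
It is the identity on the orthogonal complement. Hence $Y_u\succ0$, and $\chi_0=\zeta_u^TY_u^{-1}\zeta_u$ is independent of $u$ and $m$. By the Schur complement criterion, $\Lambda_0=\max\{2,\chi_0^2\}$ suffices. □

Assume $\Lambda\ge\Lambda_0$. We shall realize the set
$$V=\{\xi\in\mathbb R^n:\ |\xi|=1,\ \ \varphi_i(\xi):=\xi^TQ_i\xi+b_i^T\xi=0,\ \ i=1,\dots,l\},\tag{3.5}$$
where $n\ge1$, $Q_i\in\mathbb S^n$ and $b_i\in\mathbb R^n$. Constant terms can be absorbed into the $Q_i$, since $|\xi|=1$.

Put $m=n+l+4$ and $\sigma=\sqrt{\rho-\alpha^2}$. Split $\{1,\dots,m\}$ into consecutive sets $\{1\}$, $\mathcal I$ and $\mathcal N$, of sizes $1$, $n$ and $l+3$. Write a general $y\in\mathbb S^r$ as
$$y=\begin{pmatrix}y_0&g^T\\g&Y\end{pmatrix},\qquad Y=\begin{pmatrix}*&v^T\\v&I_m+H\end{pmatrix},$$
with $g\in\mathbb R^{m+1}$, $v\in\mathbb R^m$ and $H\in\mathbb S^m$.

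Define an affine map $\Phi(v,H)\in\mathbb R^m$ as follows. Its first coordinate is zero. Its next $l+4$ coordinates are
$$\begin{gathered}v_1-\gamma\alpha,\qquad H_{11}-\delta\alpha^2,\qquad\operatorname{tr}H_{\mathcal{II}}-\delta\sigma^2,\qquad\operatorname{tr}H_{\mathcal{NN}},\\ \frac{\langle Q_i,H_{\mathcal{II}}\rangle}{\delta\sigma^2}+\frac{b_i^Tv_{\mathcal I}}{\gamma\sigma}\qquad(i=1,\dots,l).\end{gathered}\tag{3.6}$$
Any remaining coordinates are zero. For $\omega>0$ let
$$\zeta(Y)=\begin{pmatrix}a_0+\mu v_1\\ v/\gamma+\omega\Phi(v,H)\end{pmatrix}\in\mathbb R^{m+1}.$$
The linear part of $Y\mapsto\zeta(Y)$ has the form $G=G_0+\omega G_1$, where $G_0Y=(\mu v_1,v/\gamma)$. Choose $\omega$ so that
$$2\sqrt r\,\omega\|G_1\|\le\kappa-\kappa_0.\tag{3.7}$$
With $G^*$ denoting the adjoint of $G$, the linear constraints of our instance are
$$z=Cy+d:=\begin{pmatrix}0&\zeta(Y)^T\\\zeta(Y)&Z\end{pmatrix},\qquad Z=2G^*g.\tag{3.8}$$

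**Lemma 5.** *The map $C$ in (3.8) is self-adjoint and $\|C\|\le\kappa$. Moreover, $\|Z\|_2\le\kappa|g|$ and $\mathcal F^0\ne\emptyset$.*

*Proof.* The form $\langle Cy,y'\rangle=2g'^TGY+2g^TGY'$ is symmetric. Also
$$\|Cy\|_F^2=2|GY|^2+4\|G^*g\|_F^2\le2\|G\|^2\|y\|_F^2.$$
Since $|G_0Y|\le\kappa_0|v|\le\kappa_0\|Y\|_F/\sqrt2$, condition (3.7) gives $\|C\|\le\kappa$.

We can write $g^TG_0Y=\tilde g^Tv$ with $|\tilde g|\le\kappa_0|g|$. Then
$$2G_0^*g=\begin{pmatrix}0&\tilde g^T\\\tilde g&0\end{pmatrix}$$
has spectral norm $|\tilde g|$. Hence $\|Z\|_2\le(\kappa_0+2\omega\|G_1\|)|g|\le\kappa|g|$.

Finally, $G_0I=0$, so $|GI|\le1/2$ by (3.7). For $y=tI$ with $t>2|\zeta(0)|$ we get $\|z\|_2=|\zeta(tI)|<t$, and thus $y\pm z\succ0$. □

The next lemma is the main step. It allows a residual, which will be needed in Sect. 4. Put
$$\varepsilon_0=\min\Big\{(1-\kappa)^2,\frac{\lambda-a_0^2}4\Big\},\qquad v_*=\frac1\mu\Big(\sqrt{\frac{\lambda+a_0^2}2}-a_0\Big)>0.$$

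**Lemma 6.** *Let $(x,s)$ be feasible for (3.8), and suppose that $\varepsilon:=\|x\circ s-W_r\|_F\le\varepsilon_0$. Write $\zeta=\zeta(Y)=(\zeta_0,u)$ with $u\in\mathbb R^m$. Then*

*(i) $|g|\le\varepsilon/(1-\kappa)$;*

*(ii) $|v^Th|\le2\varepsilon|h|$ and $|Hh|\le2\varepsilon|h|$ for every $h\in\mathbb R^m$ orthogonal to $u$;*

*(iii) $|\Phi(v,H)|\le2\varepsilon|u|/(\omega v_*)$.*

*Proof.* Let $E=x\circ s-W_r$, partitioned like $y$. The blocks of $y^2-z^2=W_r+E$ are
$$y_0^2+|g|^2-|\zeta|^2=\Lambda+E_{11},\tag{3.9}$$
$$(y_0I+Y)g=Z\zeta+E_{21},\tag{3.10}$$
$$Y^2=\zeta\zeta^T+\operatorname{diag}(-\lambda,I_m)+E',\qquad E':=E_{22}+Z^2-gg^T.\tag{3.11}$$

(i) Suppose that $g\ne0$. Put $\hat g=g/|g|$ and $\chi=y_0+\hat g^TY\hat g\geq0$. Since $y\succeq0$, we have $y_0\,\hat g^TY\hat g\ge|g|^2$. With (3.9), $\Lambda\ge2$ and $\varepsilon\le1$, this gives
$$\chi^2\ge y_0^2+2|g|^2\ge1+|\zeta|^2.$$
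Multiplying (3.10) by $\hat g^T$ and using Lemma 5, we obtain
$$\chi|g|\le\kappa|g||\zeta|+\varepsilon\le\kappa\chi|g|+\varepsilon.$$
As $\chi\ge1$, assertion (i) follows.

(ii) The matrices $Z^2$ and $gg^T$ are positive semidefinite, with spectral norms at most $|g|^2$. Hence $\|E'\|_2\le\varepsilon+|g|^2\le2\varepsilon$. If $h\perp u$ and $\tilde h=(0,h)$, then (3.11) gives $(Y^2-I)\tilde h=E'\tilde h$. Therefore
$$\begin{pmatrix}v^Th\\Hh\end{pmatrix}=(Y-I)\tilde h=(Y+I)^{-1}E'\tilde h.$$
This vector has norm at most $2\varepsilon|h|$, because $Y\succeq0$.

(iii) The first diagonal entry of $Y^2$ is nonnegative. By (3.11),
$$(a_0+\mu v_1)^2=\zeta_0^2\ge\lambda-2\varepsilon\ge\frac{\lambda+a_0^2}2,$$
so $|v_1|\ge v_*$. Put $\eta=\omega\Phi(v,H)=u-v/\gamma$. Then $\eta_1=0$ and $v_1=\gamma u_1$. Let $e_1$ be the first unit vector of $\mathbb R^m$ and set
$$h=u_1\eta-(u^T\eta)e_1.$$
Using $\eta_1=0$, we find
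$$u^Th=0,\qquad|h|^2=u_1^2|\eta|^2+(u^T\eta)^2\le|u|^2|\eta|^2,\qquad v^Th=\gamma(u-\eta)^Th=-v_1|\eta|^2.$$
Now (ii) gives $v_*|\eta|^2\le2\varepsilon|u||\eta|$, which is (iii). □

**Theorem 4.** *Let $0<\kappa<1$, $\kappa^2\lambda>1$ and $\Lambda\ge\Lambda_0(\kappa,\lambda)$. For every set $V$ of the form (3.5) there is a WLCP in $\mathbb S^r$, $r=n+l+6$, with weight $W_r$ and the following properties.*

*(i) Its Cayley transform is self-adjoint with norm at most $\kappa$, and $\mathcal F^0\neq\emptyset$.*

*(ii) There is a bijection $V\to\mathcal F^*$ given by polynomials of degree at most two, whose inverse is the restriction of a linear map.*

*(iii) Every solution is strictly feasible.*

*Proof.* Take the constraints (3.8). Property (i) is Lemma 5.

Let $\xi\in V$ and $u=(\alpha,\sigma\xi,0)$, so that $|u|^2=\rho$. At $y=y_u$ we have $g=0$, $v=\gamma u$ and $H=\delta uu^T$. All the expressions (3.6) vanish, and (3.4) gives $\zeta(Y_u)=\zeta_u$. Hence $z_u=Cy_u+d$. By Lemma 4, $(y_u+z_u,y_u-z_u)$ is a strictly feasible solution. It depends quadratically on $\xi$, and $\xi=v_{\mathcal I}/(\gamma\sigma)$.

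Conversely, take any solution and apply Lemma 6 with $\varepsilon=0$. We get $g=0$, $Z=0$ and $\Phi(v,H)=0$, so $v=\gamma u$. The symmetric matrix $H$ vanishes on $u^\perp$, so $H=\delta'uu^T$ for some scalar $\delta'$. The vanishing of the expressions (3.6) gives, in turn,
$$u_1=\alpha,\qquad\delta'=\delta,\qquad|u_{\mathcal I}|=\sigma,\qquad u_{\mathcal N}=0,\qquad\varphi_i(u_{\mathcal I}/\sigma)=0\quad(i=1,\dots,l).$$
Thus $u=(\alpha,\sigma\xi,0)$ with $\xi\in V$. Moreover $\zeta_0=a_0+\mu\gamma\alpha=a$, so $z=z_u$. Both $y$ and $y_u$ are positive semidefinite square roots of $z_u^2+W_r$, and hence $y=y_u$. □

For example, the equations $n\xi_i^2=|\xi|^2$, $i=1,\dots,n$, give an instance of order $2n+6$ with exactly $2^n$ solutions.

**Corollary 2.** *Under the assumptions of Theorem 4, every real projective algebraic set is homeomorphic to the solution set of a strictly feasible WLCP with weight $W_r$, for some $r$, whose Cayley transform is self-adjoint with norm at most $\kappa$.*

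*Proof.* After a Veronese embedding, the set is the common zero set of quadratic forms $t^TR_jt$ in a real projective space. The map $[t]\mapsto tt^T/|t|^2$ identifies it with
$$\{\Pi=\Pi^T:\ \|\Pi\|_F=1,\ \Pi^2=\Pi,\ \langle R_j,\Pi\rangle=0\text{ for all }j\}.$$
In orthonormal coordinates this set has the form (3.5). □

Corollaries 1 and 2 together show that the threshold $\kappa^2\lambda=1$ is exact.

## 4. Complexity

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP; see [18]. We use two known results.

* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_k$ and $t_it_j=1$ has a solution with all $t_i\in[\frac12,2]$ [1].
* Given a list of triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable in each triple true [7, Problem LO4].

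**Theorem 5.** *Fix rational numbers $\kappa,\lambda,\Lambda$ with $0<\kappa<1$, $\kappa^2\lambda>1$ and $\Lambda\ge\Lambda_0(\kappa,\lambda)$. Consider WLCPs in $\mathbb S^r$, with $r$ part of the input, that have rational data, weight $W_r$, and a self-adjoint Cayley transform of norm at most $\kappa$.*

*(i) Deciding whether a solution exists is $\exists\mathbb R$-complete.*

*(ii) It is NP-hard to distinguish instances that have a strictly feasible solution from instances in which $\|x\circ s-W_r\|_F>r^{-3}$ for all $(x,s)\in\mathcal F$.*

*Both hardness statements hold for instances with $\mathcal F^0\ne\emptyset$ and with $\|d\|_F$ bounded by a constant.*

*Proof.* The constants in $O(\cdot)$ depend only on $\kappa,\lambda,\Lambda$. Use the rational constants of Lemma 3.

In both reductions each $\varphi_i$ is a quadratic form with a bounded number of terms and bounded integer coefficients. In particular $b_i=0$, so (3.6) has rational coefficients. The linear part of each expression in (3.6) has norm $O(1)$, except for the two traces, whose norms are $O(\sqrt r)$. Hence $\|G_1\|=O(\sqrt r)$, and (3.7) holds with $\omega=\omega_0/r$ for a small rational constant $\omega_0>0$. Since $|\Phi(0,-I)|=O(r)$, we have $\|d\|_F=O(1)$. The instance (3.8) is rational and can be constructed in polynomial time.

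(i) Membership in $\exists\mathbb R$ follows by substituting $x=UU^T$ and $s=U'U'^T$ in (2.2).

For hardness, introduce a variable $\xi_0$ and two variables $\xi_i,\xi_i'$ for each $t_i$. Replace the three types of equations by
$$(\xi_i-\xi_0)\xi_0=0,\qquad(\xi_i+\xi_j-\xi_k)\xi_0=0,\qquad\xi_i\xi_j-\xi_0^2=0.$$
For every $i$, add
$$(2\xi_i-\xi_0)(2\xi_0-\xi_i)-\xi_i'^2=0.$$
If $\xi_0=0$, these last equations force all variables to vanish. If $\xi_0\neq0$, they are solvable for $\xi_i'$ exactly when $t_i=\xi_i/\xi_0$ lies in $[\frac12,2]$. So the homogeneous system has a solution on the unit sphere if and only if the original system is solvable. Theorem 4 completes the reduction.

(ii) For Boolean variables numbered $1,\dots,n-1$, take $\xi=(\xi_0,\dots,\xi_{n-1})$ and the forms
$$\xi_i^2-\xi_0^2\quad(1\le i<n),\qquad(\xi_i+\xi_j+\xi_k+\xi_0)\xi_0\quad\text{for each triple }\{i,j,k\}.$$
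By repeating a form we may assume that $r$ exceeds any prescribed constant.

Given a valid assignment, put $\xi_0=n^{-1/2}$. Put $\xi_i=\xi_0$ for the true variables and $\xi_i=-\xi_0$ for the false ones. Then $\xi\in V$, and Theorem 4 gives a strictly feasible solution.

Conversely, suppose that a feasible pair has residual $\varepsilon\le r^{-3}$. We have
$$\|y\|_F^2-\|z\|_F^2=\operatorname{tr}(x\circ s)=O(r),\qquad\|z\|_F\le\kappa\|y\|_F+O(1).$$
Hence $|u|\le\|z\|_F=O(\sqrt r)$. Lemma 6(iii) then gives
$$|\Phi(v,H)|=O(r^{3/2}\varepsilon)=O(r^{-3/2}).\tag{4.1}$$

Choose a unit vector $\xi\in\mathbb R^n$ with $u_{\mathcal I}\in\mathbb R\xi$, and put $\Pi=H_{\mathcal{II}}/(\delta\sigma^2)$. Applying Lemma 6(ii) to vectors supported on $\mathcal I$ gives $\|\Pi(I-\xi\xi^T)\|_2=O(\varepsilon)$. Since $\Pi$ is symmetric,
$$\Pi=\tau\xi\xi^T+R,\qquad\tau=\xi^T\Pi\xi,\qquad\|R\|_2=O(\varepsilon).$$
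By (4.1), $\operatorname{tr}\Pi=1+O(r^{-3/2})$ and $\langle Q_i,\Pi\rangle=O(r^{-3/2})$. Also $\operatorname{tr}R=O(r\varepsilon)$ and $\langle Q_i,R\rangle=O(\varepsilon)$. It follows that $\tau=1+O(r^{-3/2})$ and $\varphi_i(\xi)=O(r^{-3/2})$. As $n\le r$ and $r$ is large,
$$|\varphi_i(\xi)|\le\frac1{4n}\qquad\text{for all }i.$$

Summing the inequalities $\xi_i^2\le\xi_0^2+1/(4n)$ gives $\xi_0^2\ge3/(4n)$. The numbers $t_i=\xi_i/\xi_0$ therefore satisfy $|t_i^2-1|\le\frac13$, and $|t_i+t_j+t_k+1|\le\frac13$ for each triple. In particular $|t_i-\operatorname{sign}t_i|\le\frac13$. For each triple, the even integer
$$\operatorname{sign}t_i+\operatorname{sign}t_j+\operatorname{sign}t_k+1$$
has absolute value at most $\frac43$, so it is zero. Declaring variable $i$ true when $t_i>0$ gives a valid assignment. □

Consequently, unless P = NP, no algorithm finds a rational feasible pair with $\|x\circ s-w\|_F\le\varepsilon$ for all solvable instances of this class in time polynomial in the input size and $1/\varepsilon$.

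**Corollary 3.** *Let $\epsilon>0$. The parameters in Theorems 4 and 5 can be chosen so that all instances have constraints $s=Mx+\bar q$, with $M$ self-adjoint and positive definite, and*
$$\|M-I\|\le\epsilon,\qquad-\epsilon\,\lambda_{\max}(W_r)\le\lambda_{\min}(W_r)<0.$$

*Proof.* By (2.4), $M-I=-2(I+C)^{-1}C$. Choose rational parameters with $2\kappa/(1-\kappa)\le\epsilon$, $\lambda>\kappa^{-2}$ and $\Lambda\ge\max\{\Lambda_0,\lambda/\epsilon\}$. □

The results on exact solutions also hold for linear semidefinite optimization, if the weight may have zero eigenvalues.

**Corollary 4.** *Consider WLCPs whose constraints are those of a strictly feasible primal–dual pair of semidefinite programs with two blocks, and whose weight has exactly one negative eigenvalue. Every real projective algebraic set is homeomorphic to the solution set of such a problem. For rational data, deciding solvability is $\exists\mathbb R$-complete.*

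*Proof.* Take an instance $s=Mx+\bar q$ from Corollary 2 or Theorem 5(i). Write $M=R^*R$ with $R:\mathbb S^r\to\mathbb R^k$. If $M$ is rational, a rational $R$ can be found in polynomial time: use an $LDL^T$ factorization, and express each pivot $i/j=ij/j^2$ as a sum of rational squares through the binary expansion of $ij$.

In $\mathbb S^r\times\mathbb S^{k+1}$, let the primal and dual variables range over the affine spaces
$$\left(x,\begin{pmatrix}\tau&(Rx)^T\\Rx&I\end{pmatrix}\right),\qquad\left(\bar q-2R^*b,\begin{pmatrix}1/2&b^T\\b&T\end{pmatrix}\right),$$
where $x,\tau,b,T$ are free. The direction spaces are orthogonal complements, so these are the constraints of a primal–dual pair. Both spaces meet the interior of the cone, because $R^*$ is onto and $\tau,T$ can be taken large.

Use the weight $(W_r,0)$. The second blocks are positive semidefinite with zero Jordan product exactly when
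$$b=-\tfrac12Rx,\qquad\tau=|Rx|^2,\qquad T=\tfrac12(Rx)(Rx)^T.$$
The first dual block is then $Mx+\bar q$. Thus the new solution set is homeomorphic to the original one. Membership in $\exists\mathbb R$ is shown as before. □

## 5. Concluding remarks

The assumption $w\in\mathcal K$ costs nothing in $\mathbb R^n$, but the monotone theory over general symmetric cones depends on it. For symmetric matrices, one negative eigenvalue of the weight, arbitrarily small relative to the largest eigenvalue, can make the problem as hard as solving real polynomial systems. The condition on $x^0\circ s^0$ behind the central path (2.6) is likewise a genuine restriction on the starting point.

Two questions remain open. Below the threshold $\kappa^2\lambda=1$ we have bounded the dimension of the solution set, but we have proved neither tractability nor hardness. Also, our construction needs a matrix block of growing order, so it does not settle the complexity of indefinite weights over products of second-order cones.
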